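# OPTIMAL LINEAR PROJECTION LAYERS FOR GAUSSIAN RBF DENSITY NETS

Claude

*Autonomous unpublished manuscript*

A Gaussian RBF net can be evaluated approximately after its input has been projected to $k$ dimensions. We determine the best possible accuracy when the linear projection may be both trained and randomized, and the output is any function of the projected input and the input norm. The nets have nonnegative weights and a common width $\sigma$. The inputs lie within distance $\sigma\sqrt{2A}$ of all centres, where $A\ge1$. For failure probability $\delta\le1/8$ at each input, the optimal relative error, in the worst case over nets and dimensions, equals
$$\min\Big\{1,\ \gamma\ln\Big(1+\frac{e^A}{k}\Big)\Big\},\qquad \gamma=\min\Big\{1,\sqrt{\frac{\ln(1/\delta)}{k}}\Big\},$$
up to absolute constants. Thus, for $A\ge2\ln k$, the order of the bound of Skubalska-Rafajłowicz (2008) can be improved only by removing its dependence on the number of centres. For fixed $A$ and $\delta>0$, however, the dimension needed for relative error $\alpha$ falls from $\alpha^{-2}$ to $\alpha^{-2/3}$. We also find the optimal error of projections chosen in successive stages, for $\delta=1/8$ and $k$ at least a large multiple of $A^3$.

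**Keywords:** radial basis functions, kernel density estimation, dimension reduction, random projection, lower bounds.

## 1. Introduction

Radial Basis Function (RBF) nets used for density estimation and novelty detection often receive inputs of very high dimension. Skubalska-Rafajłowicz (2008) placed a normal random projection in front of such a net. Consider a net with $N$ centres $C_i$, and put $A_{\max}=\max_i\|x-C_i\|^2/(2\sigma^2)$. By her Theorem 1, a projection dimension of the order
$$k=\frac{A_{\max}^2\,\ln(2N/\delta)}{\alpha^2}\tag{1}$$
preserves the output at a fixed input $x$ within a factor $1\pm\alpha$, with probability at least $1-\delta$.

The proof preserves each of the $N$ distances, although only one weighted sum is wanted. The projection also ignores the net, which is known in advance. We ask how much can be gained from these two facts. We allow any linear layer, trained or random, followed by any read-out, and we give the read-out one more number, the norm of the input. For nonnegative weights and a common width, the worst-case answers are as follows.

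1. Suppose $A_{\max}\le A$ with $A\ge1$, and let $\delta\le1/8$. The factor $A$ in the error can be replaced by $\ln(1+e^A/k)$, and the dependence on $N$ disappears. No further improvement in order is possible.
2. For weights summing to one, small absolute error $\varepsilon$ requires exactly the order $\min\{\varepsilon^{-1},\ \varepsilon^{-2/3}\ln^{1/3}(1/\delta)\}$ of dimensions. Here the input is unrestricted, and again $\delta\le1/8$.
3. Suppose later rows of the projection may depend on the outputs of earlier rows. For $\delta=1/8$ and $k$ at least a large multiple of $A^3$, the optimal relative error is of the order $A^2k^{-3/2}$. Three stages attain it.

The upper bounds use the input norm, which is known anyway for normalized inputs. The lower bounds hold with or without it. We count dimensions and make no claim about training time.

**1.1. Earlier work on projections of kernel sums.** For distances, the quadratic dependence on the accuracy in the lemma of Johnson and Lindenstrauss (1984) is unavoidable (Jayram and Woodruff, 2013; Larsen and Nelson, 2017). These results give no lower bound for a kernel sum that is known when the projection is chosen.

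For Gaussian kernel sums, random projection to $\varepsilon^{-2}$ dimensions, up to logarithmic factors, preserves the value at a given input (Backurs *et al.*, 2024) and the maximal value (Lee *et al.*, 2021; Luo *et al.*, 2023). Recent work on fast embeddings reduces the evaluation time (Wagner, 2026). A trained layer can be obtained by projecting onto the span of a coreset, but in high dimension coresets need the order $\varepsilon^{-2}$ of points (Phillips and Tai, 2020). We are not aware of an earlier bound with exponent $2/3$, or of a matching lower bound for trained layers.

**1.2. Sources of the ideas.** The use of known norms to correct projected inner products is due to Li *et al.* (2006). Data-dependent and random projections were combined by Błasiok and Tsourakakis (2016) and by Ryder *et al.* (2019). Closest in spirit is the trace estimator of Meyer *et al.* (2021), where exact treatment of a leading subspace changes the exponent of a randomized method.

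Lemma 1 below is not claimed as new. It combines the rate of DeVore and Temlyakov (1996) with a telescoping argument used for greedy kernel interpolation (Wenzel *et al.*, 2023). The hidden index in Section 4.3 is borrowed from one-way communication complexity (Kremer *et al.*, 1999). Adaptive linear measurements are surveyed by Krieg and Ullrich (2026).

Section 2 defines the model and constructs the trained part of the layer. Section 3 collects facts about normal projections. The matching bounds are proved in Section 4, and layers with several stages are treated in Section 5.

## 2. RBF nets with a linear first layer

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes positive absolute constants, which may change between occurrences. After rescaling to $\sigma=1$, a *net* is a function
$$Y(x)=\sum_{i=1}^N w_i\,e^{-\|x-C_i\|^2/2},\qquad w_i\ge0,\quad\sum_iw_i=1,\quad x\in\mathbb R^d.\tag{2}$$
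This includes Parzen estimators, up to their normalizing factor. Note that $Y(x)\ge e^{-A_{\max}(x)}$.

A *scheme with $k$ rows* consists of a matrix $S\in\mathbb R^{k\times d}$ and a measurable read-out $F$. The pair $(S,F)$ may be random and may depend on the net, but not on $x$. Its output is
$$\hat Y(x)=F(Sx,\|x\|).$$
Let $\alpha^*(k,A,\delta)$ be the infimum of those $\alpha$ for which every net, in every dimension, has a scheme with $k$ rows such that
$$\Pr\{|\hat Y(x)-Y(x)|>\alpha Y(x)\}\le\delta\quad\text{whenever }A_{\max}(x)\le A.$$
Define $\varepsilon^*(k,\delta)$ in the same way for absolute error and all $x\in\mathbb R^d$. Throughout,
$$L=\ln(1/\delta),\qquad\gamma=\min\{1,\sqrt{L/k}\},$$
with $\gamma=1$ for $\delta=0$.

**2.1. Selecting the trained subspace.**

**Lemma 1.** *Let $\mathcal D$ be a set of unit vectors in a Hilbert space, and let $f$ be a convex combination of them. For each integer $m\ge1$ there is a linear combination $g$ of at most $2m$ elements of $\mathcal D$ with $|\langle f-g,h\rangle|\le4/m$ for all $h\in\mathcal D$.*

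*Proof.* Given $h_1,\dots,h_n$, let $f_n$ be the component of $f$ orthogonal to their span. Put $e_n=\|f_n\|^2$ and $M_n=\sup_{h\in\mathcal D}|\langle f_n,h\rangle|$. Choose $h_{n+1}\in\mathcal D$ with $|\langle f_n,h_{n+1}\rangle|\ge M_n/2$. Then $e_n=\langle f_n,f\rangle\le M_n$, and
$$e_{n+1}\le e_n-M_n^2/4\le e_n-e_n^2/4.$$
Hence $e_m\le4/m$, and $\sum_{n=m}^{2m-1}M_n^2\le4e_m\le16/m$. One of these $M_n$ is at most $4/m$. ∎

**Lemma 2.** *For every net and integer $m\ge1$ there is a subspace $E$ of dimension at most $6m$ with the following properties. Let $P$ be the orthogonal projection onto $E$, and let $Q$ be that onto $E^\perp$. For all $x\in\mathbb R^d$ and all unit vectors $v\perp E$,*
$$\big|Y(x)-e^{-\|Qx\|^2/2}\,Y(Px)\big|\le8/m,\tag{3}$$
$$\Big|\sum_iw_i\,e^{-\|Px-C_i\|^2/2}\langle C_i,v\rangle\Big|\le4/m,\tag{4}$$
$$\sum_iw_i\,e^{-\|x-C_i\|^2/4}\min\{1,\langle C_i,v\rangle^2\}\lesssim1/m.\tag{5}$$

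*Proof.* Work in the reproducing kernel Hilbert space of $K(x,p)=e^{-\|x-p\|^2/2}$. Let $\mathcal D$ consist of the functions $K(\cdot,p)$ and $\langle u,\cdot-p\rangle K(\cdot,p)$, where $p\in\mathbb R^d$ and $\|u\|=1$. They have norm one, and they represent the value at $p$ and the derivative at $p$ in direction $u$.

Lemma 1 gives a function $g$ whose values and directional derivatives are everywhere within $4/m$ of those of $Y$. Include in $E$ the at most $4m$ vectors $p,u$ that occur in $g$. Then $g(x)=e^{-\|Qx\|^2/2}g(Px)$, which gives (3). Also $\partial_vg(Px)=0$, which gives (4).

Apply Lemma 1 again, now to $\tilde Y(x)=\sum_iw_ie^{-\|x-C_i\|^2/4}$ and the translates of this wider kernel. Include the at most $2m$ selected points in $E$. Write $x=x_0+\tau v$ with $x_0\perp v$, and put $\rho_i=\langle C_i,v\rangle$. The same factorization gives
$$|\tilde Y(x_0+tv)-e^{-t^2/4}\tilde Y(x_0)|\le8/m\quad\text{for all real }t.$$
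Averaging over $\pm t$ yields
$$e^{-t^2/4}\sum_iw_i\,e^{-\|x_0-C_i\|^2/4}\big(\cosh(t\rho_i/2)-1\big)\le8/m.$$
Take $t=\max\{1,|\tau|\}$. Then $e^{-t^2/4}\gtrsim e^{-\tau^2/4}$, and
$$\cosh(t\rho_i/2)-1=\tfrac12e^{t|\rho_i|/2}\big(1-e^{-t|\rho_i|/2}\big)^2\gtrsim e^{\tau\rho_i/2}\min\{1,\rho_i^2\}.$$
Since $\|x-C_i\|^2=\|x_0-C_i\|^2+\tau^2-2\tau\rho_i$, this proves (5). ∎

## 3. Normal random projections with a known norm

Let $G$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries. For fixed $z,z'$ and $0<t<1$,
$$\Pr\big\{\big|\|Gz\|^2-\|z\|^2\big|>t\|z\|^2\big\}\le2e^{-mt^2/12},\tag{6}$$
$$\Pr\big\{|\langle Gz,Gz'\rangle-\langle z,z'\rangle|>t\|z\|\|z'\|\big\}\le4e^{-mt^2/12}.\tag{7}$$
The first inequality is the chi-squared bound (see Dasgupta and Gupta, 2003). The second follows by polarization.

We use three further standard facts. In them, $\xi$ is a standard normal vector and $L\ge1$.

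* **(a)** For positive semidefinite $M$, with probability at least $1-2e^{-L}$, we have $|\xi^TM\xi-\operatorname{tr}M|\le2\sqrt L\|M\|_F+2L\|M\|$ (Laurent and Massart, 2000).
* **(b)** For a seminorm $T$, with probability at least $1-e^{-L}$, we have $T(\xi)\le\mathbb ET(\xi)+\sqrt{2L}\max_{\|v\|=1}T(v)$ (Ledoux, 2001).
* **(c)** Let $Z_i\ge0$ have sub-Gaussian norms at most $b$, where $b\sqrt L\lesssim1$, and let $\lambda_i\ge0$ be nonrandom. With probability at least $1-e^{-L}$, we have $\sum_i\lambda_iZ_ie^{Z_i}\lesssim b\sqrt L\sum_i\lambda_i$.

Fact (c) needs no independence. The moment norms of order $2L$ of $Z_i$ and $e^{Z_i}$ are $O(b\sqrt L)$ and $O(1)$, respectively (Vershynin, 2018, Section 2.5). The inequalities of Cauchy–Schwarz, Minkowski and Markov then give the claim.

Suppose now that $r=\|z\|>0$ is known, and fix vectors $z_i$. Put
$$u=z/r,\qquad t_i=\langle z,z_i\rangle,\qquad p_i=z_i-\langle z_i,u\rangle u.$$
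From $Gz$ and $r$ we can compute
$$q=\|Gu\|^2,\qquad n=mq,\qquad\hat t_i=\frac{\langle Gz,Gz_i\rangle}{q},\qquad\beta_i=\frac{r^2\|z_i\|^2}{2n}.\tag{8}$$
We have $\hat t_i=t_i+r\langle Gu,Gp_i\rangle/q$, and the restriction of $G$ to $u^\perp$ is independent of $Gu$. Therefore
$$\hat t_i=t_i+\eta_i,\qquad\eta_i=\frac{r\langle\xi,p_i\rangle}{\sqrt n},\qquad\beta_i=\frac{r^2\|p_i\|^2+t_i^2}{2n},\tag{9}$$
where $\xi$ is standard normal on $u^\perp$ and independent of $q$. Subtracting $\beta_i$ from $\hat t_i$ removes the leading bias of $e^{\hat t_i}$.

## 4. Optimal accuracy of RBF nets with reduced input dimension

**Theorem 1.** *Let $k\ge1$, $A\ge1$ and $0\le\delta\le1/8$.*

1. *The optimal relative error satisfies*
$$\alpha^*(k,A,\delta)\asymp\min\Big\{1,\ \gamma\ln\Big(1+\frac{e^A}{k}\Big)\Big\}.$$
*The upper bound holds at every $x$ with $Y(x)\ge e^{-A}$.*
2. *The optimal absolute error satisfies $\varepsilon^*(k,\delta)\asymp\gamma/k$.*

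*Both lower bounds hold for nets with $8k$ equally weighted centres in $\mathbb R^{16k+1}$ and inputs of constant norm.*

The upper bounds follow from a pointwise estimate.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every net and every $k\ge8$, the following schemes with $k$ rows exist.*

1. *A deterministic scheme with $|\hat Y(x)-Y(x)|\lesssim1/k$ for all $x$.*
2. *A randomized scheme with the following property. Let $x\in\mathbb R^d$, $y\ge Y(x)$, $0<\delta\le1/8$ and $\ell=\ln(1+1/(ky))$. If $\gamma(1+\ell)\le c_0$, then, with probability at least $1-\delta$,*
$$|\hat Y(x)-Y(x)|\lesssim\gamma\,y\,\ell.$$

For novelty detection, one takes $y$ to be the larger of $Y(x)$ and the novelty threshold. The estimate then also covers inputs arbitrarily far from the centres.

**4.1. Construction of the layer.** Let $m=\lfloor k/8\rfloor$, and take $E,P,Q$ from Lemma 2. The rows of $S$ are an orthonormal basis of $E$ and the rows of $G_1Q$ and $G_2Q$, where $G_1,G_2$ are independent copies of $G$. Put
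$$z=Qx,\qquad r=\|z\|,\qquad z_i=QC_i,\qquad s_i=\|z_i\|.$$
The read-out knows $Px$ and $r^2=\|x\|^2-\|Px\|^2$. By (3), the output $e^{-r^2/2}Y(Px)$ proves part 1 of Theorem 2.

The randomized scheme returns the exact value $Y(Px)$ if $r=0$. Otherwise it computes (8) with $G=G_2$, and forms the set
$$I=\{i:\ s_i\ge1\ \text{ and }\ \|G_1(z-z_i)\|\le s_i/2\}.$$
It estimates $\|z-z_i\|^2$ by
$$\Delta_i=\begin{cases}\|G_1(z-z_i)\|^2,&i\in I,\\ r^2+s_i^2-2\hat t_i+2\beta_i,&i\notin I,\end{cases}$$
and returns
$$\hat Y(x)=\sum_iw_i\hat K_i,\qquad\hat K_i=\min\Big\{2,\ e^{-(\|P(x-C_i)\|^2+\Delta_i)/2}\Big\}.\tag{10}$$
This is the original net, with its original weights, evaluated at corrected distances.

**4.2. Proof of the upper bounds.** We prove part 2 of Theorem 2 for $r>0$, taking $c_0$ sufficiently small. It is enough to obtain failure probability $O(e^{-L})$, because adding a constant to $L$ changes $\gamma$ by a bounded factor. Put
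$$a_i=\|x-C_i\|^2/2,\qquad K_i=e^{-a_i},\qquad y_*=\min\{y,1/k\}.$$
Then $y_*\lesssim y\ell$ and $y_*\ge e^{-\ell}/k$. The hypothesis gives $L\le c_0^2k$ and $\ell\le\sqrt k$. Consequently, errors of size $e^{-ck}$ are $O(\gamma y_*)$, and events of probability $O(e^{-ck})$ may be discarded.

*Step 1: Regular indices.* Write $\|G_1(z-z_i)\|^2=(1+\zeta_i)\|z-z_i\|^2$, with $\zeta_i=0$ if $z=z_i$. Call $i$ *regular* if $|\zeta_i|\le1/8$. Let $I'$ be the set of regular indices in $I$, and $J$ the set of regular indices outside $I$. Both sets depend only on $G_1$.

For $i\in I'$ we have $\|p_i\|^2\le\|z-z_i\|^2\le2s_i^2/7$ and $s_i\ge1$. For $i\in J$, either $s_i<1$ or $s_i^2\le9a_i$, and in both cases $r^2\le2s_i^2+4a_i$. Thus
$$\langle z_i,u\rangle^2\ge5/7\quad(i\in I'),\qquad r^2+s_i^2\lesssim1+a_i\quad(i\in J).\tag{11}$$
Moreover, $\hat K_i=\min\{2,K_ie^{X_i}\}$, where $|X_i|\le a_i|\zeta_i|$ on $I'$ and $X_i=\eta_i-\beta_i$ on $J$. Since $K_i\le1$,
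$$|\hat K_i-K_i|\le K_i|X_i|e^{|X_i|}.\tag{12}$$
Given $G_1$ and $q\ge1/2$, formulas (9) and (11) show that, for $i\in J$,
$$\operatorname{var}\eta_i\le2\beta_i\lesssim(1+a_i)^2/k.\tag{13}$$

Let $B=\{i\in J:\eta_i>(1+a_i)/8\}$. By (6) and (13), each index is irregular or belongs to $B$ with probability $O(e^{-ck})$. By Markov's inequality, we may assume that $q\ge1/2$ and that the irregular indices and those in $B$ have total weight at most $e^{-ck}$. The irregular indices therefore contribute $O(\gamma y_*)$ to the error.

*Step 2: Near centres.* Call $i$ *near* if $y<1/k$ and $a_i\le4\ell$. Call it *far* otherwise. If a near index exists, then $\ln2\le\ell\le\sqrt k$.

By (6), the variable $|\zeta_i|\mathbf 1\{|\zeta_i|\le1/8\}$ has sub-Gaussian norm $O(k^{-1/2})$. Together with (13), this shows that for near $i$ the variable $|X_i|\mathbf 1\{i\text{ regular},\ q\ge1/2\}$ has sub-Gaussian norm $O(\ell/\sqrt k)$. Apply (12) and fact (c), using $\sum_iw_iK_i\le y$. The near regular indices contribute $O(\gamma y\ell)$.

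*Step 3: Weights of far centres.* Every far index satisfies $e^{-a_i/4}\le ky_*$. Hence, by (5), for every unit $v\perp E$,
$$\sum_{i\ \rm far}w_ie^{-3a_i/4}\le ky_*,\qquad\sum_{i\ \rm far}w_ie^{-3a_i/4}\min\{1,\langle z_i,v\rangle^2\}\lesssim y_*.\tag{14}$$
By (11) and (12), the far indices of $I'$ contribute at most a constant times
$$\sum_{i\ \rm far}w_ie^{-3a_i/4}\min\{1,\langle z_i,u\rangle^2\}\,|\zeta_i|\mathbf 1\{|\zeta_i|\le1/8\}.$$
By (14) and fact (c), this is $O(\gamma y_*)$.

It remains to treat the far indices of $J$. Denote summation over them by $\sum'$. We condition on $G_1$ and $q$, assuming that $q\ge1/2$ and that the irregular weight is at most $e^{-ck}$. The vector $\xi$ is still standard normal. From (11) and (14), for every $v$ with $\|v\|\le1$,
$$\sum\nolimits'w_ie^{-7a_i/8}(1+a_i)^6\lesssim ky_*,\qquad\sum\nolimits'w_ie^{-7a_i/8}(1+a_i)^6\langle z_i,v\rangle^2\lesssim y_*.\tag{15}$$
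Projecting $v$ onto $u^\perp$ shows that $z_i$ may be replaced here by $p_i$.

For $i\in J$ we claim that
$$\hat K_i-K_i=K_i\eta_i+K_i(\eta_i^2/2-\beta_i)+R_i,\tag{16}$$
$$|R_i|\lesssim e^{-7a_i/8}\big(|\eta_i|^3+\beta_i^{3/2}+\beta_i^3\big)+\mathbf 1\{i\in B\}.$$
If $i\notin B$, the cap in (10) is inactive and $X_i\le(1+a_i)/8$, so this is Taylor's formula. If $i\in B$, it follows from $|\hat K_i-K_i|\le2$ and $\eta_i>1/8$. We estimate the three terms of (16) in turn.

*Step 4: The linear term.* We have $\sum'w_iK_i\eta_i=\langle\xi,b\rangle/\sqrt n$, where $b=r\sum'w_iK_ip_i$. This is $O(\gamma y_*)$ with the required probability, provided that $\|b\|\lesssim y_*$.

For $b\ne0$, the unit vector $v=b/\|b\|$ is orthogonal to $E$ and to $u$, and
$$\|b\|=r\sum\nolimits'w_iK_i\langle z_i,v\rangle.$$
If $y<1/k$, then (11), (15) and the Cauchy–Schwarz inequality give $\|b\|^2\lesssim y\,y_*=y_*^2$.

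If $y\ge1/k$, all indices are far and $y_*=1/k$. Put
$$a_i^0=\|Px-C_i\|^2/2\ge s_i^2/2,\qquad K_i^0=K_ie^{-t_i}=e^{-r^2/2}e^{-a_i^0}.$$
Then
$$\|b\|=r\sum_iw_iK_i^0\langle z_i,v\rangle-r\sum_{i\notin J}w_iK_i^0\langle z_i,v\rangle+r\sum_{i\in J}w_i(K_i-K_i^0)\langle z_i,v\rangle.$$

The first term is $O(1/k)$ by (4).

In the second term, $rK_i^0|\langle z_i,v\rangle|\lesssim e^{-a_i^0/2}$. The irregular indices have negligible weight. The others lie in $I'$, so (11) and (5), applied at $Px$ in direction $u$, bound their contribution by $O(1/k)$.

For the third term, use $|K_i-K_i^0|\le|t_i|(K_i+K_i^0)$. This bounds it by
$$r^2\sum_{i\in J}w_i(K_i+K_i^0)\big(\langle z_i,u\rangle^2+\langle z_i,v\rangle^2\big).$$
The part with $K_i$ is $O(1/k)$ by (11) and (15). For the other part, note that
$$r^2K_i^0\langle z_i,v\rangle^2\lesssim e^{-a_i^0/2}\min\{1,\langle z_i,v\rangle^2\},$$
and likewise for $u$, and apply (5) at $Px$. Hence $\|b\|\lesssim y_*$ in both cases.

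*Step 5: The quadratic term.* Let $M=r^2\sum'w_iK_ip_ip_i^T$. By (9),
$$\sum\nolimits'w_iK_i(\eta_i^2/2-\beta_i)=\frac1{2n}\Big(\xi^TM\xi-\operatorname{tr}M-\sum\nolimits'w_iK_it_i^2\Big).$$
By (11) and (15), we have $\|M\|\lesssim y_*$, $\operatorname{tr}M\lesssim ky_*$ and $\sum'w_iK_it_i^2\lesssim y_*$. In particular, $\|M\|_F\lesssim\sqrt k\,y_*$. By fact (a), the quadratic term is $O((\sqrt{Lk}+L)y_*/k)=O(\gamma y_*)$.

*Step 6: The remainder.* By (13) and (15), the terms containing $\beta_i$ sum to $O(k^{-1/2}y_*)$. The weight of $B$ was bounded in Step 1. The terms containing $\eta_i$ sum to $n^{-3/2}T(\xi)^3$, where
$$T(v)=\Big(\sum\nolimits'w_ie^{-7a_i/8}r^3|\langle v,p_i\rangle|^3\Big)^{1/3}$$
is a seminorm. By (11) and (15), $\mathbb ET(\xi)^3\lesssim ky_*$, and $T(v)^3\lesssim y_*$ for unit $v$. Fact (b) gives
$$n^{-3/2}T(\xi)^3\lesssim(k^{-1/2}+\gamma^3)\,y_*\lesssim\gamma y_*.$$
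Adding the contributions proves Theorem 2. ∎

*Proof of the upper bounds in Theorem 1.* The output $\hat Y=0$ has relative and absolute error at most one. This settles $k<8$. For part 1 with $k\ge8$, put $\ell_A=\ln(1+e^A/k)$. There are three cases.

* If $\gamma\ell_A\ge c_0/2$, use $\hat Y=0$.
* If $\gamma\ell_A<c_0/2$ and $\gamma\le c_0/2$, use the randomized scheme with $y=Y(x)\ge e^{-A}$.
* If $\gamma\ell_A<c_0/2$ and $\gamma>c_0/2$, then $\ell_A<1$. The deterministic scheme has relative error $O(e^A/k)=O(\gamma\ell_A)$.

For part 2, use the randomized scheme with $y=1$ if $\gamma\le c_0/2$, and the deterministic scheme otherwise. ∎

**4.3. A net that is hard for every layer.** Put $D=8k$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^D$, and let $j$ be an independent uniform element of $\{1,\dots,D\}$.

**Lemma 3.** *For $0\le\delta\le1/8$, every $k\times D$ matrix $T$ and every measurable function $\varphi$,*
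$$\Pr\{|\varphi(T\theta,j)-\theta_j|>c\gamma\}>2\delta.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto a $k$-dimensional space containing the rows of $T$. Given $(\Pi\theta,j)$, the coordinate $\theta_j$ is a known number plus
$$\sqrt{1-\|\Pi\theta\|^2}\,\sqrt{1-\|\Pi e_j\|^2}\;\omega,$$
where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{7k}$. The variables $\|\Pi\theta\|^2$ and $\|\Pi e_j\|^2$ are independent, and each has mean $1/8$. So the coefficient of $\omega$ is at least $1/2$ with probability at least $9/16$.

The density of $\omega$ is $(1-\omega^2)^{(7k-3)/2}$ times a constant of the order $\sqrt k$. It is symmetric and unimodal. Hence any estimate errs by more than $t/2$ with probability at least $\frac12\Pr\{|\omega|>t\}$. It remains to find $t\gtrsim\gamma$ with $\Pr\{|\omega|>t\}>4\delta$.

For $k^{-1/2}\le t\le1/4$, integration over $[t,2t]$ gives $\Pr\{|\omega|>t\}\ge e^{-O(kt^2)}$. Let $t$ be a small constant times $\gamma$. If $t\ge k^{-1/2}$, this probability is positive and at least $\delta^{1/4}$, so it exceeds $4\delta$. Otherwise $\gamma\lesssim k^{-1/2}$, and we take $t$ to be a small constant times $k^{-1/2}$. Then $\Pr\{|\omega|>t\}>1/2\ge4\delta$. ∎

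*Proof of the lower bounds in Theorem 1.* One block of the input will select a centre, and the other will carry $\theta$. Put
$$\lambda=\tfrac14\max\{1,A-\ln D\},\qquad\tau^2=A-2\lambda\ge\tfrac12.$$
In $\mathbb R^{D+1}\times\mathbb R^D$, take the following centres, with weights $1/D$, and inputs:
$$C_i=(\tau e_i,\sqrt\lambda\,e_i),\quad1\le i\le D,\qquad x_j=(\tau e_j,\sqrt\lambda\,\theta),\quad0\le j\le D.$$
All inputs have the same norm, and
$$\|x_j-C_i\|^2/2=\tau^2\mathbf 1\{i\ne j\}+\lambda(1-\theta_i)\le A.$$
With $\kappa=e^{-\tau^2-\lambda}/D$, we have, for $j\ge1$,
$$Y(x_0)=\kappa\sum_ie^{\lambda\theta_i},\qquad U_j:=Y(x_j)-Y(x_0)=\kappa(e^{\tau^2}-1)e^{\lambda\theta_j}.$$
Since $e^{\tau^2}-1\ge e^{\tau^2}/3$, it follows that $Y(x_0)\le3HU_j$, where
$$H=De^{4\lambda-A}=\max\{1,De^{1-A}\}.$$

Suppose a scheme has relative error $\alpha$ and failure probability $\delta$. With probability at least $1-2\delta$, the difference $\hat Y(x_j)-\hat Y(x_0)$ is within $7\alpha HU_j$ of $U_j$. If $7\alpha H\le1/2$, taking logarithms recovers $\theta_j$ within $14\alpha H/\lambda$.

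For each realization of the scheme, this estimate is a function of $(T\theta,j)$, where $T$ consists of the last $D$ columns of $S$. Averaging Lemma 3 over the realizations gives $14\alpha H/\lambda>c\gamma$. Whether or not $7\alpha H\le1/2$, we conclude that
$$\alpha\gtrsim\min\{1,\gamma\lambda\}/H.$$
If $A\ge1+\ln D$, then $H=1$ and $\lambda\asymp\ln(1+e^A/k)$. Otherwise $\lambda=1/4$, and $\alpha\gtrsim\gamma e^A/k\ge\gamma\ln(1+e^A/k)$. This proves part 1.

For $A=1$, all these inputs have $Y\ge1/e$. Absolute error $\varepsilon$ then implies relative error $e\varepsilon$, which proves part 2. ∎

**Remark.** The gain over (1) for small $A$ requires training. Suppose the distribution of $S$ does not depend on the net, and apply Lemma 3 to the one-centre nets $C=\sqrt{A/2}\,e_j$ at the input $x=\sqrt{A/2}\,\theta$. Here $\ln Y(x)=(A/2)(\theta_j-1)$, so $\alpha\gtrsim\min\{1,\gamma A\}$. For $A\ge2\ln k$, Theorem 1 gives this same lower bound for trained layers.

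## 5. Projections applied in several stages

In the example above, the layer cannot know which coordinate of $\theta$ the input will select. This suggests letting later rows depend on earlier outputs. A *cascade* is a scheme whose $k$ rows are applied in stages. Each stage may depend on $\|x\|$ and on the outputs of the preceding stages.

**Theorem 3.** *There is an absolute constant $c_1$ such that the following holds for $A\ge1$ and $k\ge c_1A^3$.*

1. *Every net has a three-stage cascade with $k$ rows whose relative error is $O(A^2k^{-3/2})$, with probability at least $7/8$, at each $x$ with $A_{\max}(x)\le A$.*
2. *There is a net for which every cascade with $k$ rows and any number of stages, having relative error $\alpha$ with probability at least $7/8$ at each such $x$, satisfies $\alpha\gtrsim A^2k^{-3/2}$.*

For example, at $A=\ln k$ and $\delta=1/8$, one stage gives error of the order $k^{-1/2}$, while three stages give $k^{-3/2}\ln^2k$.

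*Proof of part 1.* Let $m=\lfloor k/4\rfloor$. One row in the first stage gives $\langle x,C_1\rangle$, and hence $\|x-C_1\|$. We may therefore translate so that $C_1=0$. Then $\|x\|^2\le2A$ and $\|C_i\|^2\le8A$. Up to a known factor, $Y(x)$ equals
$$Z(x)=\sum_i\omega_ie^{\langle x,C_i\rangle},\qquad\omega_i\propto w_ie^{-\|C_i\|^2/2},\quad\sum_i\omega_i=1.$$

*Stage 1.* Measure $G_1x$, and let $b_i$ be $\langle G_1x,G_1C_i\rangle$ clipped to $[-4A,4A]$. Call $x'$ *consistent* if $\|x'\|^2\le2A$ and the indices with $|b_i-\langle x',C_i\rangle|>1$ have $\omega$-weight at most $e^{-16A}k^{-2}$.

By (7), the expectation of this weight for $x'=x$ is at most $4e^{-m/(192A^2)}$. We have $k/A^2\ge\max\{c_1A,c_1^{2/3}k^{1/3}\}$. For large $c_1$, Markov's inequality therefore shows that $x$ is consistent with probability at least $15/16$. Assume that it is.

*Stage 2.* Put $Z_1=\sum_i\omega_ie^{b_i}\ge e^{-4A}$ and $\pi_i=\omega_ie^{b_i}/Z_1$. Let $P$ now project onto the $m$ leading eigenvectors of $\sum_i\pi_iC_iC_i^T$, and let $Q$ project onto $\ker P$. Measure $Px$. The trace of this matrix is at most $8A$, so
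$$\sum_i\pi_i\langle C_i,v\rangle^2\le8A\|v\|^2/m\qquad(v\in\ker P).\tag{17}$$
Choose a consistent $x_0$ with $Px_0=Px$. Such a point exists, since $x$ is one. Put
$$z=x-x_0\in\ker P,\qquad t_i=\langle z,C_i\rangle,\qquad\nu_i=\omega_ie^{\langle x_0,C_i\rangle}/Z_1.$$
Then $r^2=\|z\|^2\le8A$ and $Z(x)/Z_1=\sum_i\nu_ie^{t_i}$.

*Stage 3.* Measure $\langle x,x_0\rangle$, $\langle x,\sum_i\nu_iC_i\rangle$ and $G_2Qx$. These determine $r$, $\sum_i\nu_it_i$ and $G_2z$. In total we have used $3m+3\le k$ rows. If $r=0$, the input is known. Otherwise apply (8) with $G=G_2$ and $z_i=QC_i$, and estimate $Z(x)/Z_1$ by
$$\sum_i\nu_it_i+\sum_i\nu_i\big(e^{\hat t_i-\beta_i}-\hat t_i\big).$$

Condition on the first two stages and on $q\ge1/2$. The covariances of the $\eta_i$ are $\kappa_{ij}=r^2\langle p_i,p_j\rangle/n$, and $|\kappa_{ij}|\le1$ for large $c_1$. Put $f_i=e^{t_i-t_i^2/(2n)}$. By (9), the error equals
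$$\sum_i\nu_i\Big[(f_i-e^{t_i})+(f_i-1)\eta_i+f_i\big(e^{\eta_i-\kappa_{ii}/2}-1-\eta_i\big)\Big].\tag{18}$$

Let $V$ be the set of indices for which both $\langle x,C_i\rangle$ and $\langle x_0,C_i\rangle$ are within one of $b_i$. The $i$-th summand has $L_2$ norm $O(\nu_ie^{|t_i|})=O(\omega_ie^{16A})$. Hence the indices outside $V$ contribute $O(k^{-2})$. They also have $\pi$-weight at most $2k^{-2}$, which gives $Z(x)/Z_1\gtrsim1$.

On $V$ we have $\nu_i\le e\pi_i$, $|t_i|\le2$ and $|f_i-1|\lesssim|t_i|$. We bound the three parts of (18), summed over $V$, by means of (17).

* The first part is $O(k^{-1}\sum_i\pi_it_i^2)=O(A^2k^{-2})$.
* The second has standard deviation $rn^{-1/2}\|\sum_V\nu_i(f_i-1)p_i\|$. For unit $v\in\ker P$, the Cauchy–Schwarz inequality gives $\sum_i\pi_i|t_i\langle C_i,v\rangle|\le8Ar/m$. So the standard deviation is $O(A^2k^{-3/2})$.
* The third has mean zero and variance
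$$\sum_{i,j\in V}\nu_i\nu_jf_if_j(e^{\kappa_{ij}}-1-\kappa_{ij})\lesssim\frac{A^2}{k^2}\sum_{i,j}\pi_i\pi_j\langle C_i,p_j\rangle^2\lesssim\frac{A^4}{k^3}.$$

Since $\Pr\{q<1/2\}=O(e^{-ck})$, Chebyshev's inequality completes the proof. ∎

*Proof of part 2.* Let $\lambda=A/2$ and $D=8k$. In $\mathbb R^D$, take the equally weighted centres $\pm\sqrt\lambda\,e_i$, $1\le i\le4k$. Take the input $x=\sqrt\lambda\,\theta$, with $\theta$ uniform on the unit sphere. Then $A_{\max}(x)\le A$. If $R$ projects onto the first $4k$ coordinates, then
$$e^\lambda Y(x)=1+\frac{\lambda^2\|R\theta\|^2/2+\Psi}{4k},\qquad\Psi=\sum_{i\le4k}\Big(\cosh\lambda\theta_i-1-\frac{\lambda^2\theta_i^2}2\Big).$$

The coordinate $\theta_1$ has sub-Gaussian norm $O(k^{-1/2})$, and $\lambda^2\le k$. Hence $\mathbb E\Psi\lesssim\lambda^4/k$. The Poincaré inequality on the sphere (Ledoux, 2001) gives
$$\operatorname{var}\Psi\le\frac{\mathbb E\|\nabla\Psi\|^2}{D-1}\lesssim\lambda^2\,\mathbb E(\sinh\lambda\theta_1-\lambda\theta_1)^2\lesssim\frac{\lambda^8}{k^3}.$$
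With probability at least $7/8$, therefore, $|\Psi-\mathbb E\Psi|\lesssim\lambda^4k^{-3/2}$ and $e^\lambda Y(x)\lesssim1$. So, with probability at least $3/4$, the cascade yields an estimate of $\|R\theta\|^2$ with error
$$O\big(\alpha k/\lambda^2+\lambda^2k^{-3/2}\big).\tag{19}$$

Fix the internal randomness of the cascade. We may assume that it chooses $k$ orthonormal rows, one at a time. By induction, given the outputs, the component of $\theta$ orthogonal to the rows is uniform on a sphere. At each step the expected squared radius is multiplied by the ratio of the remaining dimensions, so its final mean is $7/8$.

The orthogonal complement of the rows contains subspaces $W_1\subset\operatorname{range}R$ and $W_2\subset\ker R$, each of dimension $3k$. Reveal also the component of $\theta$ orthogonal to $W_1\oplus W_2$. The remaining component is uniform on a sphere of known radius $\varrho$, and $\mathbb E\varrho^2=3/4$. In particular, $\varrho^2\ge1/4$ with probability at least $2/3$.

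Conditionally, $\|R\theta\|^2$ is a known number plus $\varrho^2$ times a $\mathrm{Beta}(3k/2,3k/2)$ variable, whose density is $O(\sqrt k)$. For small $c$, any estimate is thus within $c/\sqrt k$ of $\|R\theta\|^2$ with probability at most $1/2$. Comparing with (19), we obtain
$$\alpha k/\lambda^2+\lambda^2k^{-3/2}\gtrsim k^{-1/2}.$$
Since $\lambda^2/k\le1/c_1$, the second term can be absorbed when $c_1$ is large. Hence $\alpha\gtrsim A^2k^{-3/2}$. ∎

## 6. Conclusions

For Gaussian nets with nonnegative weights and a common width, Theorem 1 determines, up to constants, how far the bound (1) can be improved by a linear layer supplemented with the input norm. The transition occurs near $A=\ln k$. For $A\ge2\ln k$, training does not change the worst-case order of the error. For $1\le A\le\ln k$, a trained subspace combined with a random projection gives the optimal order $\gamma e^A/k$. At failure probability $1/8$ and for $k\ge c_1A^3$, three stages reduce the error to the order $A^2k^{-3/2}$, and further stages do not improve this order.

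Two questions remain open. The selection in Lemma 2 involves approximate global maximization, and we have not bounded its cost. The optimal accuracy of cascades for small $\delta$, or for $k$ below the order $A^3$, is also not determined here.

## References

Backurs A., Lin Z., Mahabadi S., Silwal S. and Tarnawski J. (2024). Efficiently computing similarities to private datasets, *International Conference on Learning Representations*.

Błasiok J. and Tsourakakis C.E. (2016). ADAGIO: Fast data-aware near-isometric linear embeddings, arXiv:1609.05388.

Dasgupta S. and Gupta A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss, *Random Structures and Algorithms* **22**(1): 60–65.

DeVore R.A. and Temlyakov V.N. (1996). Some remarks on greedy algorithms, *Advances in Computational Mathematics* **5**: 173–187.

Jayram T.S. and Woodruff D.P. (2013). Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error, *ACM Transactions on Algorithms* **9**(3).

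Johnson W.B. and Lindenstrauss J. (1984). Extensions of Lipschitz mappings into a Hilbert space, *Contemporary Mathematics* **26**: 189–206.

Kremer I., Nisan N. and Ron D. (1999). On randomized one-round communication complexity, *Computational Complexity* **8**(1): 21–49.

Krieg D. and Ullrich M. (2026). Approximation of functions: Optimal sampling and complexity, arXiv:2602.02066.

Larsen K.G. and Nelson J. (2017). Optimality of the Johnson–Lindenstrauss lemma, *58th IEEE Symposium on Foundations of Computer Science*, pp. 633–638.

Laurent B. and Massart P. (2000). Adaptive estimation of a quadratic functional by model selection, *Annals of Statistics* **28**(5): 1302–1338.

Ledoux M. (2001). *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, RI.

Lee J.C.H., Li J., Musco C., Phillips J.M. and Tai W.M. (2021). Finding an approximate mode of a kernel density estimate, *29th European Symposium on Algorithms*.

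Li P., Hastie T.J. and Church K.W. (2006). Improving random projections using marginal information, *19th Conference on Learning Theory*, pp. 635–649.

Luo X., Musco C. and Widdershoven C. (2023). Dimensionality reduction for general KDE mode finding, *40th International Conference on Machine Learning*, arXiv:2305.18755.

Meyer R.A., Musco C., Musco C. and Woodruff D.P. (2021). Hutch++: Optimal stochastic trace estimation, *Symposium on Simplicity in Algorithms*, pp. 142–155.

Phillips J.M. and Tai W.M. (2020). Near-optimal coresets of kernel density estimates, *Discrete and Computational Geometry* **63**(4): 867–887.

Ryder N., Karnin Z. and Liberty E. (2019). Asymmetric random projections, arXiv:1906.09489.

Skubalska-Rafajłowicz E. (2008). Random projection RBF nets for multidimensional density estimation, *International Journal of Applied Mathematics and Computer Science* **18**(4): 455–464.

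Vershynin R. (2018). *High-Dimensional Probability*, Cambridge University Press, Cambridge.

Wagner T. (2026). New bounds for kernel sums via fast spherical embeddings, arXiv:2605.01263.

Wenzel T., Santin G. and Haasdonk B. (2023). Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy, *Constructive Approximation* **57**: 45–74.
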